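\documentclass[letterpaper,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\pre}{\textit{pre}}
\newcommand{\eff}{\textit{eff}}
\newcommand{\add}{\textit{add}}
\newcommand{\del}{\textit{del}}
\newcommand{\eavs}{\textit{eavs}}
\newcommand{\sts}{\textit{sts}}
\newcommand{\st}{\textit{st}}
\newcommand{\abs}{\textit{abs}}
\newcommand{\at}{\textit{at}}
\newcommand{\ar}{\textit{at-robby}}
\newcommand{\carry}{\textit{carry}}
\newcommand{\free}{\textit{free}}
\newcommand{\white}{\textit{white}}
\newcommand{\black}{\textit{black}}
\newcommand{\HE}{\textit{HE}}
\newcommand{\LE}{\textit{LE}}
\newcommand{\BP}{\mathcal{B_P}}
\newcommand{\GP}{\mathcal{G_P}}

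\title{A Short Soundness Proof and an Exact Completeness Condition for Abstraction in Generalized Planning with Baggable Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In generalized planning, a sound and complete abstraction lets one solve a whole family of instances by solving one abstract problem. Dong et al.\ derived a bounded qualitative numeric planning problem from a STRIPS instance with baggable types. Their main result states that this abstraction is sound and complete when the domain is proper. In this paper, we give a short, self-contained proof that does not use properness. We observe that each numeric variable counts connected components of the state, and that a refined action rewrites whole components which together contain at most one object of each baggable type. One counting identity then gives soundness for every baggable domain. Duplicating components gives completeness whenever only baggable types have mutex groups. The original definitions also allow mutex groups for other types, and a small example shows that completeness can then fail, even in a proper domain. In general, we prove that it holds exactly when no initially nonempty bag uses a predicate from such a group. Our proof thus covers every case in which the original statement is true.
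\end{abstract}

\section{Introduction}

Generalized planning (g-planning) asks for one plan that is correct on a possibly infinite family of instances. A common approach is to pass from this low-level (LL) family to a high-level (HL) problem, often one of qualitative numeric planning (QNP) \citep{srivastava11,bonet18}. The notions of sound and complete abstraction \citep{bani17,cui21} say when solutions carry over between the two levels.

For a given abstraction, \citet{bonet19} derive conditions under which it is sound, and \citet{cui23} verify soundness automatically. \citet{cui26} generate abstractions with language models and test them on finitely many instances. Another line of work replaces indistinguishable objects by counters, both in classical planning \citep{riddle16,fuentetaja16} and in g-planning \citep{illanes19}.

\citet{dong25} took this line further. From an instance $\mathcal{P}$ of a baggable domain, they construct a bounded QNP (BQNP) problem $\BP$ and a g-planning problem $\GP$. Their Theorems 4 and 5 state that $\BP$ is a sound and complete abstraction of $\GP$ if the domain is \emph{proper}. Their proof, the only one we know of, goes through seven propositions. Its hardest step is a case analysis that uses properness to show that an action changes a counter by at most one.

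In this paper, we give a proof with two short propositions and no use of properness. The first says that the counters count connected components of the state. The second computes the change of every counter by one subtraction. Soundness follows for all baggable domains. The completeness statement needs a correction, since a mutex group of a \emph{non-baggable} type can limit a bag to one element. We show that completeness holds iff no initially nonempty bag is limited in this way. The condition is automatic if only baggable types have mutex groups, and every group that Dong et al.\ list belongs to a baggable type.

The viewpoint comes from other fields. Counting processes by local state is the counter abstraction of verification \citep{pnueli02}. Treating a state as a multiset of connected complexes is standard for the rule-based language Kappa \citep{danos10}, and our Proposition~\ref{comp} is a relative of the rigidity of its site graphs \citep[see][]{behr20}. That counts of a connected pattern add over disjoint unions is a basic fact about graph homomorphisms \citep{lovasz12}. Our contribution is to apply these ideas to the abstraction of Dong et al. The proofs below invoke no outside result.

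\section{Preliminaries}

\subsection{STRIPS}

A STRIPS domain $D$ consists of types, typed predicates and action schemas. Types are disjoint and nonempty. A schema $a$ has typed parameters, a precondition $\pre(a)$, and sets $\add(a)$ and $\del(a)$ of atoms over its parameters. We identify a conjunction with its set of conjuncts. A state is a set of ground atoms, and an executable ground action $a$ takes $s$ to $(s\setminus\del(a))\cup\add(a)$. If instantiation puts an atom in both lists, it is dropped from $\del(a)$. We write $\eff(a)$ for $\add(a)$ together with the negations of the atoms in $\del(a)$. An instance $\mathcal{P}=\langle D,O,I,G\rangle$ has a finite set $O$ of objects, an initial state $I$ and a set $G$ of goal atoms.

\begin{example}[Gripper]\label{grip}
We borrow the running example of Dong et al. A ball $b$ is either in a room, $\at(b,r)$, or in a gripper, $\carry(b,g)$, and it is $\white$ or $\black$. A gripper is $\free$ or holds one ball, and its energy is high ($\HE$) or low ($\LE$). The action $\textit{pick}(b,g,r)$ requires $\ar(r)$, $\at(b,r)$, $\free(g)$ and $\HE(g)$, and replaces the last three atoms by $\carry(b,g)$ and $\LE(g)$. Other actions drop a ball, charge a gripper and move the robot.
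\end{example}

\subsection{Bounded QNP}

A BQNP problem has a set $V_N$ of non-negative integer variables and a set $V_B$ of propositional variables. Its initial condition, goal and action preconditions are sets of literals $N>0$, $N=0$, $B$ and $\neg B$. Effects are propositional literals, $inc(N)$ and $dec(N)$, where the last two add and subtract one. An instance is obtained by choosing a state, i.e., a valuation of the variables, that satisfies the initial condition.

\subsection{Abstraction for Generalized Planning}

We view a g-planning problem as a family of instances with a common goal formula. A \emph{refinement mapping} $m$ sends HL propositional variables to LL formulas, numeric variables to LL counting terms, and actions to LL programs. It extends to formulas by substitution. For an LL state $s$, let $\abs(s)$ be the HL state that gives each variable $v$ the value of $m(v)$ in $s$. Thus $\abs(s)\models\phi$ iff $s\models m(\phi)$.

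\begin{definition}
An \emph{$m$-bisimulation} between an HL and an LL instance is a relation $R$ on their states that relates the initial states, s.t.\ $\langle h,s\rangle\in R$ implies the following: $h=\abs(s)$, and for each HL action $\alpha$, every result of $\alpha$ in $h$ is related to some result of $m(\alpha)$ in $s$, and conversely. The instances \emph{match} if there is an $m$-bisimulation in which related states agree on whether the goal holds.
\end{definition}

\begin{definition}
An HL problem is a \emph{sound} abstraction of an LL problem if every LL instance matches some HL instance. It is a \emph{complete} abstraction if every HL instance matches some LL instance.
\end{definition}

Dong et al.\ phrase these notions in the situation calculus, with instances as models. To obtain their form, relate two situations when their states are related.

\section{The Abstraction Method}

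In this section, we recall the construction of \citet[Definitions 12--27]{dong25}, writing numeric variables as sets of atoms.

\subsection{Baggable Domains and Bags}

A type is \emph{single} if no predicate or action schema has two arguments of that type. For each single type $t$, let $\Pi^t$ be a possibly empty family of sets of predicates involving $t$, called the \emph{mutex groups} of $t$. The formula $\phi_\Pi$ says that for all such $t$, all $M\in\Pi^t$ and all objects $e$ of type $t$, exactly one true atom with predicate in $M$ mentions $e$. We require $\Pi$ to be a \emph{mutex invariant}: executable actions preserve $\phi_\Pi$.

\begin{definition}
A single type $t$ is \emph{baggable} if $\Pi^t$ partitions the predicates involving $t$. A domain is baggable if it has such a type.
\end{definition}

From now on, $\mathcal{P}=\langle D,O,I,G\rangle$ is an instance of a baggable domain with mutex invariant $\Pi$, and $I\models\phi_\Pi$.

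Objects $e,e'$ of one baggable type are \emph{goal-equivalent} if, for all $p$ and $\vec u$, $p(e,\vec u)\in G$ iff $p(e',\vec u)\in G$. The equivalence classes are the \emph{subtypes}. We record the subtype of $e$ in every state by a static atom $\st(e)$. The subtype predicates of a baggable type then behave as one more mutex group. A state is \emph{legal} if it satisfies $\phi_\Pi$ and gives each baggable object exactly one subtype.

One variable per baggable type suffices, and we name it after the type. So $p(T,\vec o)$ denotes an atom whose baggable arguments are the variables in the set $T$, and whose other arguments are non-baggable objects $\vec o$ from $O$. Actions are written in the same way.

\begin{definition}
An \emph{attribute value vector (AVS)} for a baggable type $t$ consists of one atom $p(T',\vec o)$ with $p\in M$ for each $M\in\Pi^t$. A \emph{conjunctive AVS} over a nonempty set $T$ of baggable types joins one AVS for each $t\in T$. It is connected if $T$ is connected when types whose AVSes share an atom are made adjacent. An \emph{extended AVS} is a maximal connected conjunctive AVS.
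\end{definition}

\begin{definition}
A \emph{numeric variable} over $T$ is a set $N=\sts\cup\eavs$, where $\eavs$ is an extended AVS over $T$, and $\sts$ has one subtype atom $\st(t)$ for each $t\in T$. The tuples of objects satisfying $N$ form its \emph{bag}, and $m(N)$ is the number of these tuples.
\end{definition}

Every variable $t$ occurring in $N$ belongs to $T$. Otherwise an atom mentioning $t$ could be completed to an AVS for $t$ and joined, contradicting maximality.

For Example~\ref{grip}, balls have the mutex groups $\{\at,\carry\}$ and $\{\white,\black\}$, and grippers have $\{\free,\carry\}$ and $\{\HE,\LE\}$. One numeric variable is
\[\{\st(b),\st'(g),\carry(b,g),\white(b),\LE(g)\}.\]

\subsection{The Two Problems}

The variables of $\BP$ are the numeric variables and the \emph{propositional atoms} $B$, i.e., the ground atoms with no baggable argument, for which $m(B)=B$.

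The initial condition $I_h$ consists of all HL literals true in $\abs(I)$. The goal $G_h$ contains the propositional atoms of $G$. It also contains $N=0$ whenever some $p(\vec e,\vec o)\in G$ has a baggable argument whose subtype occurs in $N$, but the corresponding atom $p(T,\vec o)$ is not in $N$.

\begin{definition}\label{act}
Let $a_o=a(T,\vec o)$ be an action schema with its non-baggable parameters instantiated, and let $\pre_B(a_o)$ be the propositional literals in its precondition. Let $N_i=\sts_i\cup\eavs_i$ be numeric variables over $T_i$, where $T_1,\dots,T_k$ partition $T$.\footnote{This is the suitability requirement in Definition 24 of Dong et al. Their illustration of it lists two gripper variables for \textit{pick}; we follow the definition.} If $\bigwedge_i\eavs_i$ entails $\pre(a_o)\setminus\pre_B(a_o)$, then $\BP$ has an action $\alpha=a(\vec N,\vec o)$. Its precondition is $\pre_B(a_o)\cup\{N_1>0,\dots,N_k>0\}$, and its effects are:
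\begin{enumerate}
\item the propositional literals of $\eff(a_o)$;
\item $dec(N_i)$, if $\eavs_i\wedge\eff(a_o)\wedge\phi_\Pi$ is inconsistent;
\item $inc(N)$, for each $N=\sts\cup\eavs$ outside $\vec N$ s.t.\ $\sts\subseteq\bigcup_i\sts_i$ and $\eavs$ is entailed by $(\bigcup_i\eavs_i\setminus\del(a_o))\cup\add(a_o)$.
\end{enumerate}
The program $m(\alpha)$ picks objects for $T$, tests $\bigwedge_iN_i\wedge\pre(a_o)$, and performs $a_o$.
\end{definition}

\begin{definition}\label{gp}
An instance of the LL problem $\GP$ has the predicates, actions and non-baggable objects of $\mathcal{P}$, and finitely many baggable objects, each assigned one of the subtypes. Its initial state satisfies $\phi_\Pi\wedge m(I_h)$, and its goal is $m(G_h)$.
\end{definition}

Finally, a domain is \emph{proper} if every action schema that changes two variable-disjoint atoms of an extended AVS also changes an atom of it that shares a variable with both. We do not assume this.

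\section{Soundness and Completeness}

In this section, we show that bags consist of connected components, and derive both theorems from this fact.

Call two atoms adjacent if they share a baggable object. The \emph{components} of a state are the connected components of its non-propositional atoms. A \emph{copy} of a numeric variable $N$ is a set $N\theta$, where $\theta$ assigns to each variable an object of its type. Replacing the baggable objects by their types undoes $\theta$, so a copy determines both $N$ and the tuple of objects. Hence the value of $m(N)$ in $s$, written $\#_N(s)$, is the number of copies of $N$ contained in $s$. Copies are connected, because extended AVSes are.

\begin{proposition}\label{comp}
Every copy contained in a legal state is a component of that state.
\end{proposition}

\begin{proof}
Let $N\theta\subseteq s$, and let $q\in s$ mention a baggable object $\theta(t)$ of $N\theta$. The predicate of $q$ lies in a mutex group of $t$, possibly the group of subtypes. Since $N$ has an atom from every such group, $N\theta$ has an atom from this group that mentions $\theta(t)$. By legality, that atom is $q$. So the connected set $N\theta$ contains all its neighbors in $s$.
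\end{proof}

We now compute what an action does to the counters. We write $[\psi]$ for $1$ if $\psi$ holds and for $0$ otherwise.

\begin{proposition}\label{step}
Let $s$ be legal and let $\alpha$ be an HL action. Then $m(\alpha)$ is executable in $s$ iff $\alpha$ is executable in $\abs(s)$. Every result $s'$ of $m(\alpha)$ in $s$ is legal, and $\abs(s')$ is the result of $\alpha$ in $\abs(s)$.
\end{proposition}

\begin{proof}
Let $\alpha=a(\vec N,\vec o)$, and put
\[\textstyle E=\bigcup_iN_i,\qquad E'=(E\setminus\del(a_o))\cup\add(a_o).\]
An assignment $\theta$ passes the test of $m(\alpha)$ iff $E\theta\subseteq s$ and $s\models\pre_B(a_o)$, since the rest of the precondition is entailed. The $T_i$ are disjoint, so $\theta$ can be chosen on each of them separately. Hence some $\theta$ passes iff $\abs(s)\models\pre(\alpha)$.

Fix such a $\theta$. The result $s'$ is legal because $\Pi$ is an invariant and subtypes are static. Propositional atoms change in the same way on both levels by effect 1, so we ignore them. By Proposition~\ref{comp}, no atom of $r=s\setminus E\theta$ mentions an object picked by $\theta$. The action therefore leaves $r$ alone:
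\begin{equation}\label{split}
s=r\cup E\theta,\qquad s'=r\cup E'\theta .
\end{equation}
In each union the two parts share no baggable object, so every copy lies within one part. The copies in $E\theta$ are components, so they are exactly $N_1\theta,\dots,N_k\theta$. The set $E'\theta$ has at most one object of each baggable type, so it contains one copy of $N$ if $N\subseteq E'$, and none otherwise. Thus, for every numeric variable $N$,
\begin{equation}\label{count}
\#_N(s')-\#_N(s)=[N\subseteq E']-[N\in\vec N].
\end{equation}

This is the change made by $\alpha$. For $N\notin\vec N$, the condition of effect 3 says $N\subseteq E'$, as entailment between sets of atoms is inclusion. For $N=N_i$, the condition of effect 2 says $N_i\not\subseteq E'$. Indeed, if $N_i\subseteq E'$, then $s'$ and $\theta$ satisfy $\eavs_i\wedge\eff(a_o)\wedge\phi_\Pi$; otherwise $\eff(a_o)$ negates an atom of $\eavs_i$.
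\end{proof}

\begin{theorem}\label{sound}
Let $\mathcal{P}$ be an instance of a baggable domain, with $I\models\phi_\Pi$. Then every instance of $\GP$, with initial state $s_0$, matches the instance of $\BP$ that starts in $\abs(s_0)$. In particular, the abstraction is sound.
\end{theorem}

\begin{proof}
The state $s_0$ is legal and satisfies $m(I_h)$, so $\abs(s_0)\models I_h$. By Proposition~\ref{step}, the pairs $\langle\abs(s),s\rangle$, for $s$ a legal state of the instance, form an $m$-bisimulation. The goals agree because the LL goal is $m(G_h)$.
\end{proof}

For completeness, it remains to realize each HL initial state by a legal LL state. Call a numeric variable \emph{capped} if it contains a predicate from a mutex group of a non-baggable type.

\begin{theorem}\label{complete}
Let $\mathcal{P}$ be an instance of a baggable domain, with $I\models\phi_\Pi$. Then $\BP$ is a complete abstraction of $\GP$ iff no capped variable is positive in $I_h$. In particular, it is complete if only baggable types have mutex groups.
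\end{theorem}

\begin{proof}
($\Leftarrow$) Let $h\models I_h$. For each $N$ that is positive in $I_h$, remove its copies from $I$, together with their baggable objects, and insert $h(N)$ copies, each on fresh baggable objects. Call the result $s$. By Proposition~\ref{comp}, every component of $s$ is a component of $I$ up to renaming. So the baggable objects satisfy their mutex conditions. The non-baggable objects do too, since no atom from their groups was removed or inserted. Thus $s$ is legal, and Proposition~\ref{comp} gives $\#_N(s)=h(N)$ for all $N$. As $I_h$ fixes the propositional atoms, $\abs(s)=h$. Hence $s\models\phi_\Pi\wedge m(I_h)$, and Theorem~\ref{sound} applies.

($\Rightarrow$) Let $N$ be capped. It has an atom that mentions a non-baggable object $o$ and belongs to a mutex group of the type of $o$. Two copies of $N$ in a legal state would be disjoint by Proposition~\ref{comp}, and would give $o$ two true atoms from that group. So $\#_N(s)\le1$ for all legal $s$. If $N$ is positive in $I_h$, there is an HL instance that starts with $N=2$, and it matches no LL instance.
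\end{proof}

Restricted to proper domains, these results give Theorem 4 of Dong et al., and their Theorem 5 in every case where it holds.

\section{Examples and Comparison}

In this section, we relate our results to the original ones. Nothing here is needed for the proofs above. We first show that the exception in Theorem~\ref{complete} occurs among proper domains.

\begin{example}
Add to Gripper a predicate $\textit{dirty}(g)$ that lies in no mutex group, and an action that deletes it. The groups remain invariant, but grippers are no longer baggable. With only one baggable type left, the domain is proper. Let $g_1$ carry a white ball in $I$. Then $N=\{\st(b),\carry(b,g_1),\white(b)\}$ is positive in $I_h$, for the subtype $\st$ of that ball. So $\BP$ allows $N=2$ initially, while $\phi_\Pi$ forbids $g_1$ to carry two balls.
\end{example}

The original proof misses this case because it does not check $\phi_\Pi$ in the state it constructs. Next, we give a domain that our theorems cover and the original ones do not.

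\begin{example}
Add instead an action $\textit{spray}(b,g)$ that requires $\carry(b,g)$, $\white(b)$ and $\HE(g)$, and replaces the last two atoms by $\black(b)$ and $\LE(g)$. It does not change $\carry(b,g)$, so the domain is not proper. Only baggable types have mutex groups, so the abstraction is sound and complete.
\end{example}

The main saving concerns Proposition 8 of Dong et al., which bounds the effect of an \emph{arbitrary} ground action on a counter. Such an action can touch parts of several components of the same shape, and this is why properness and a case analysis are used. A bisimulation, however, involves only the executions of the programs $m(\alpha)$. For these, Equation~\eqref{count} gives the bound and the exact effect at once. We keep two ideas of the original proof: the treatment of preconditions (their Proposition 9), and the realization of counter values by disjoint tuples. Taking the tuples as duplicates of components of $I$ makes legality easy to check.

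Their Propositions 4--7 compare $G_h$ with the goal $G$ of the given instance. The two theorems do not need this comparison, since the goal of $\GP$ is defined to be $m(G_h)$. Also, the equivalence in their Proposition 7 needs a restriction. For $G=\{\carry(b_1,g_1),\carry(b_2,g_2)\}$, a state with the two balls exchanged satisfies $m(G_h)$ but not $G$. Components give a short proof of the following version.

\begin{proposition}
Suppose that no component of $I$ has two objects of one baggable type, and that no atom of $G$ has two baggable arguments. If $s$ is reached from $I$ by refined actions, then $s\models G$ iff $s\models m(G_h)$.
\end{proposition}

\begin{proof}
By Equation~\eqref{split}, the assumption on components passes from $I$ to $s$. In a component of $s$, replace the baggable objects by their types. By legality, each object contributes one subtype and one AVS. The result is connected, and shares no atom with an AVS of a further type. So every component is a copy of a numeric variable. The literals that $p(e,\vec o)\in G$ contributes to $G_h$ therefore say that $p(e',\vec o)$ holds for all $e'$ in the subtype of $e$. These atoms include $p(e,\vec o)$, and all are in $G$ by goal-equivalence. The propositional goals are the same on both sides.
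\end{proof}

\section{Conclusions}

In this paper, we analyzed the abstraction of Dong et al.\ by counting connected components. It is sound for every baggable domain, and complete exactly when no capped variable is initially positive. Neither result needs properness. The proof of Proposition~\ref{step} uses only that the $T_i$ are disjoint and cover $T$. So both theorems remain true if Definition~\ref{act} is relaxed in this way, with $m(\alpha)$ picking objects for $\bigcup_iT_i$. This admits further HL actions, such as charging a gripper that holds a ball. A natural next step is to represent capped variables by propositions, with the aim of removing the exception to completeness.

\begin{thebibliography}{99}
\small

\bibitem[Banihashemi et~al.(2017)]{bani17}
Banihashemi, B.; De Giacomo, G.; and Lesp\'erance, Y. 2017. Abstraction in Situation Calculus Action Theories. In \emph{AAAI}.

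\bibitem[Behr and Krivine(2020)]{behr20}
Behr, N.; and Krivine, J. 2020. Rewriting Theory for the Life Sciences: A Unifying Theory of CTMC Semantics. arXiv:2003.09395.

\bibitem[Bonet et~al.(2019)]{bonet19}
Bonet, B.; Fuentetaja, R.; E-Mart\'in, Y.; and Borrajo, D. 2019. Guarantees for Sound Abstractions for Generalized Planning. In \emph{IJCAI}.

\bibitem[Bonet and Geffner(2018)]{bonet18}
Bonet, B.; and Geffner, H. 2018. Features, Projections, and Representation Change for Generalized Planning. In \emph{IJCAI}.

\bibitem[Cui et~al.(2021)]{cui21}
Cui, Z.; Liu, Y.; and Luo, K. 2021. A Uniform Abstraction Framework for Generalized Planning. In \emph{IJCAI}.

\bibitem[Cui et~al.(2023)]{cui23}
Cui, Z.; Kuang, W.; and Liu, Y. 2023. Automatic Verification for Soundness of Bounded QNP Abstractions for Generalized Planning. In \emph{IJCAI}.

\bibitem[Cui et~al.(2026)]{cui26}
Cui, Z.; Xia, H.; Shen, H.; Luo, K.; He, Y.; and Liang, W. 2026. Abstraction Generation for Generalized Planning with Pretrained Large Language Models. arXiv:2602.10485.

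\bibitem[Danos et~al.(2010)]{danos10}
Danos, V.; Feret, J.; Fontana, W.; Harmer, R.; and Krivine, J. 2010. Abstracting the Differential Semantics of Rule-Based Models: Exact and Automated Model Reduction. In \emph{LICS}.

\bibitem[Dong et~al.(2025)]{dong25}
Dong, H.; Shi, Z.; Zeng, H.; and Liu, Y. 2025. An Automatic Sound and Complete Abstraction Method for Generalized Planning with Baggable Types. In \emph{AAAI}. Numbering follows arXiv:2501.15249.

\bibitem[Fuentetaja and de~la Rosa(2016)]{fuentetaja16}
Fuentetaja, R.; and de la Rosa, T. 2016. Compiling Irrelevant Objects to Counters. Special Case of Creation Planning. \emph{AI Communications}, 29(3).

\bibitem[Illanes and McIlraith(2019)]{illanes19}
Illanes, L.; and McIlraith, S.~A. 2019. Generalized Planning via Abstraction: Arbitrary Numbers of Objects. In \emph{AAAI}.

\bibitem[Lov\'asz(2012)]{lovasz12}
Lov\'asz, L. 2012. \emph{Large Networks and Graph Limits}. American Mathematical Society.

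\bibitem[Pnueli et~al.(2002)]{pnueli02}
Pnueli, A.; Xu, J.; and Zuck, L. 2002. Liveness with $(0,1,\infty)$-Counter Abstraction. In \emph{CAV}.

\bibitem[Riddle et~al.(2016)]{riddle16}
Riddle, P.; Douglas, J.; Barley, M.; and Franco, S. 2016. Improving Performance by Reformulating PDDL into a Bagged Representation. In \emph{ICAPS Workshop on Heuristics and Search for Domain-Independent Planning}.

\bibitem[Srivastava et~al.(2011)]{srivastava11}
Srivastava, S.; Zilberstein, S.; Immerman, N.; and Geffner, H. 2011. Qualitative Numeric Planning. In \emph{AAAI}.

\end{thebibliography}

\end{document}
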